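# How Many Features Do Multiple Decision Rules Need?

Claude

*Autonomous unpublished manuscript*

**Abstract:** A margin-based rule with $K$ thresholds uses the level sets of one function to divide the covariate space into $K+1$ groups of increasing class probability. We ask how many features this function needs when the true boundaries in $\mathbb R^d$ are $\beta$-smooth and each must be located to within $\epsilon$. For one boundary the answer is $\epsilon^{-(d-1)/\beta}$. We determine the answer for every $K\ge3$, over all feature maps and up to logarithmic factors. With three boundaries, smoothness beyond order two no longer helps. With four or more, and thresholds fixed by the surrogate loss, the answer is $\epsilon^{-(d-1)}$, even for hyperplanes. Freeing the thresholds restores order two, and never more. For equally spaced thresholds the number of features grows like $K^2$ until it reaches $\epsilon^{-d}$. For rejection-option classification ($K=2$) we find the exponent when $d\le3$ or $\beta\le2$, and show in every dimension that the gain from smoothness is limited. The results give lower bounds for kernel methods with any loss and any penalty.

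## 1 Introduction

Many binary problems call for more than a predicted label and less than a full estimate of the conditional class probability $p(x)$. Patients, for example, may only need to be sorted into a few risk groups. Kimes, Hayes, Marron and Liu [1] formalized this as the estimation of $K$ boundaries $\{p=\pi_k\}$. Hard classification, rejection-option classification [2] and soft classification are the cases $K=1$, $K=2$ and $K=\infty$. Their motivation is that a method aimed at a few boundaries should need assumptions on little else.

For $K=1$ this is true of approximation. A quadratic boundary is a level set of a quadratic function, however rough $p$ may be. For $K>1$, however, the rules of [1] draw all the boundaries as level sets of a *single* function from a linear space. This keeps the boundaries from crossing, which separate fits [3] do not ensure. A natural question is then: if each boundary is simple, must some small feature space draw them all at once?

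In this paper we show that the answer is no, and we find the cost. For $\beta$-smooth boundaries, the optimal number of features is $\epsilon^{-(d-1)/s}$ up to logarithms, where the effective smoothness $s$ is as follows.

| | $K=1$ | $K=2$, $d\le 3$ | $K=3$ | $K\ge4$ |
|---|---|---|---|---|
| fixed thresholds | $\beta$ | $\min\{\beta,2\}$ | $\min\{\beta,2\}$ | $1$ |
| free thresholds | $\beta$ | $\min\{\beta,2\}$ | $\min\{\beta,2\}$ | $\min\{\beta,2\}$ |

It was observed in [4] that one function from a given class can be too restrictive for rejection. Our bounds apply to every linear class. Linear estimators are known to be suboptimal for functions with jumps [5, 6], but those results concern squared error and do not apply to thresholded functions. Bounds for thresholded functions over all feature maps come from sign-rank [7, 8], which has also been used for monotone transformations of matrices [9]. In our hard examples each boundary has constant sign-rank. Sign-rank can grow under intersection [10], but intersecting nested sets produces no new set.

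The closest results that we know are [11] and [12]. The first gives a matrix of sign-rank three with polynomially large approximate rank, which is a separation of the kind seen in the last column for fixed thresholds. We obtain matching exponents in every dimension. We also treat the harder cases in which the function may be arbitrarily large or the thresholds may move. The second introduces the rank of an ordinal matrix under $K$ thresholds, and its Theorem 2.1 asserts that the choice of thresholds matters by at most a factor of about $K$. Our results show that this assertion fails for $K\ge4$.

Section 2 defines the problem and Section 3 states the main results. Section 4 gives consequences for excess risk and kernel methods, and Section 5 discusses what remains open. All proofs are in the Supplementary Materials.

## 2 Methodology

### 2.1 Margin-Based Rules

Fix $0<\pi_1<\dots<\pi_K<1$ and thresholds $\boldsymbol\delta=(\delta_1<\dots<\delta_K)$. Given a margin function $f$, the rule $C(f;\boldsymbol\delta)$ of [1] predicts $p(x)>\pi_k$ exactly when $f(x)>\delta_k$. Its excess risk is

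$$\Delta R(C(f;\boldsymbol\delta))=\frac2K\sum_{k=1}^K\mathbb E\Big[|p(X)-\pi_k|\cdot\big|\mathbf I\{f(X)>\delta_k\}-\mathbf I\{p(X)>\pi_k\}\big|\Big].\tag{1}$$

The thresholds come with the surrogate loss. For the logistic-derived surrogates of [1], they are $\delta_k=\log\{\pi_k/(1-\pi_k)\}$. Any other increasing $\boldsymbol\delta$ can be obtained by moving the hinges of a piecewise linear surrogate.

### 2.2 Smooth Boundaries

We use the boundary fragment model of [5]. Let $m=d-1\ge1$, $U=[0,1]^m$ and $\mathcal X=U\times[-1,1]$, and write $x=(u,t)$. For $\beta\ge1$, let $\Sigma_\beta$ contain the functions $b:U\to[-\frac12,\frac12]$ whose partial derivatives up to order $\lceil\beta\rceil-1$ are bounded by one, those of top order being Hölder with exponent $\beta+1-\lceil\beta\rceil$ and constant one.

A *system* $\mathbf b$ is a sequence $b_1\le\dots\le b_K$ in $\Sigma_\beta$. We assume that, for some system,

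$$p(u,t)>\pi_k\iff t>b_k(u),\qquad k=1,\dots,K.\tag{2}$$

Every system arises from a piecewise constant $p$ that is bounded away from all $\pi_k$. Groups may be arbitrarily thin, and our lower bounds use this.

We say that $(f,\boldsymbol\delta)$ *$\epsilon$-resolves* $\mathbf b$ if, for all $k$ and all $(u,t)\in\mathcal X$,

$$t\ge b_k(u)+\epsilon\ \Rightarrow\ f(u,t)>\delta_k,\qquad t\le b_k(u)-\epsilon\ \Rightarrow\ f(u,t)\le\delta_k.\tag{3}$$

A *feature space* $\mathcal F$ is a finite-dimensional linear space of bounded Borel functions on $\mathcal X$ that contains the constants. No smoothness or norm constraint is imposed. Let $D_{\boldsymbol\delta}(\epsilon)$ be the least dimension of a feature space such that every system is $\epsilon$-resolved by $(f,\boldsymbol\delta)$ for some $f\in\mathcal F$. Define $D_K^*(\epsilon)$ in the same way, but let the thresholds depend on $\epsilon$ and on the system. Thus $D_K^*\le D_{\boldsymbol\delta}$, with equality for $K\le2$ by an affine change of $f$.

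Throughout, $\epsilon$ is sufficiently small and $L=\log(1/\epsilon)$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on the quantities declared fixed.

## 3 Feature Dimension

### 3.1 A Fixed Number of Boundaries

The following theorem is our main result.

**Theorem 1.** *Fix $m$, $\beta$, $K$ and $\boldsymbol\delta$.*

*(a) If $K=1$ or $\beta\le2$, then $D^*_K(\epsilon)\asymp\epsilon^{-m/\beta}$.*

*(b) Let $\beta>2$. If $K\ge3$, or if $K=2$ and $m\le2$, then*
$$\epsilon^{-m/2}L^{-2}\lesssim D^*_K(\epsilon)\lesssim\epsilon^{-m/2}.$$

*(c) If $K\le3$, then (a) and (b) also hold for $D_{\boldsymbol\delta}(\epsilon)$.*

*(d) If $K\ge4$, then for every $\beta$,*
$$\epsilon^{-m}\lesssim D_{\boldsymbol\delta}(\epsilon)\lesssim\epsilon^{-m}L.$$

*The lower bound in (b) holds already for quadratic boundaries, and that in (d) for affine boundaries.*

Intuitively, the regimes arise because $f$ may be huge on the two outer groups but is confined to an interval on each inner group. An outer boundary can therefore be drawn by a sum of steep exponentials. The level sets of such a sum follow an envelope of paraboloids, which is accurate to second order. For $K=3$, the one remaining boundary is drawn by a function of small amplitude. For $K=4$, the two inner boundaries may coincide, and $f$ must then jump while staying bounded on both sides. Rapidly increasing thresholds avoid this by making each boundary an outer one relative to those below it.

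The main difficulty is the lower bound in (b), since no norm of $f$ is controlled. We construct about $\epsilon^{-m/2}$ systems whose boundaries touch at different points of one random surface. Each margin function must jump at its own point and stay bounded at all the others. The resulting matrix of local measurements is close enough to diagonal to have nearly full rank.

For the remaining rejection-option cases we do not have matching bounds. We can still show that the exponent is proportional to the dimension, however smooth the boundaries are.

**Proposition 1.** *Fix $m\ge3$ and $\beta>2$. Then $\epsilon^{-(m-1)/4}L^{-2}\lesssim D_2^*(\epsilon)\lesssim\epsilon^{-m/2}$. The lower bound holds already for quadratic boundaries.*

### 3.2 The Transition to Soft Classification

We next let $K$ grow. Equally spaced thresholds arise, for example, from the squared hinge loss with equally spaced $\pi_k$.

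**Theorem 2.** *Fix $m$ and $\beta$. For equally spaced thresholds, uniformly in $K\ge4$,*
$$\epsilon^{-m}\min\{K^2,\epsilon^{-1}\}\lesssim D_{\boldsymbol\delta}(\epsilon)\lesssim\epsilon^{-m}\min\{K^2L,\epsilon^{-1}\}.$$

Once $K\ge\epsilon^{-1/2}$, no feature space improves in order on a histogram with cells of side $\epsilon$.

## 4 Statistical Properties

### 4.1 Excess Risk Bounds

The rates in [1] are derived for uniformly bounded margin functions. A uniform bound rules out the steep exponentials, and the gain from smoothness is then lost already at $K=2$. Let $X$ be uniform on $\mathcal X$, and define the optimal approximation error
$$\mathcal A(D)=\inf_{\dim\mathcal F\le D}\ \sup_{p\text{ satisfying (2)}}\ \inf_{f\in\mathcal F,\ |f|\le B}\Delta R(C(f;\boldsymbol\delta)).$$

**Corollary 1.** *Fix $m$, $\beta$, $\boldsymbol\pi$, $\boldsymbol\delta$ and $B>\max_k|\delta_k|$, and let $D\to\infty$. If $K=1$, then $\mathcal A(D)\lesssim D^{-\beta/m}$. If $K\ge2$, then*
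$$D^{-1/m}\lesssim\mathcal A(D)\lesssim(D/\log D)^{-1/m}.$$

### 4.2 Rates of Convergence

By a *kernel method* we mean an estimator $\hat f$ that lies in the span of the constants and the $n$ kernel sections at the training covariates. The kernel is bounded and Borel, and may depend on $n$ and on the covariates, but not on the labels. By the representer theorem this includes the estimator of [1], with any surrogate and any data-driven tuning parameter.

**Corollary 2.** *Fix $m$, $\boldsymbol\pi$ and the distribution of $X$. There is $c>0$ such that, for every kernel method and all large $n$, some system is not $\epsilon_n$-resolved, with probability at least $1/2$, in each of the following cases:*

*(a) $\epsilon_n=c(n\log^2n)^{-2/m}$, if $K\ge3$, or $K=2$ and $m\le2$, even with data-driven thresholds;*

*(b) $\epsilon_n=cn^{-1/m}$, if $K\ge4$ and $\boldsymbol\delta$ is fixed.*

*The boundaries can be taken quadratic, with $p$ bounded away from all $\pi_k$.*

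For comparison, take $X$ uniform and fit each boundary separately by empirical risk minimization over quadratics. Standard VC bounds under a hard margin [13] then give error $O(\log n/n)$ in every fixed dimension.

## 5 Discussion

The problems of [1] increase in complexity in distinct steps. One boundary can use all the available smoothness, three can use two derivatives, and four with fixed thresholds can use only one. These losses come from sharing one margin function, since separate functions need only $\epsilon^{-m/\beta}$ features each. The spacing of the thresholds has no effect on consistency, yet for $K\ge4$ and $\beta\ge2$ it can reduce the number of features to about its square root.

Our upper bounds concern representation only, and the exponential features have a very large dynamic range. Three questions remain open: the exact logarithmic factors, the exponent for $K=2$ when $d\ge4$ and $\beta>2$, and the analogue of Corollary 1 without a bound on $f$.

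---

# SUPPLEMENTARY MATERIALS

## S1 Test Functionals

The lower bounds test $f$ against ridgelets [14] and against their local versions with the parabolic scaling of curvelets [15]. Rank is then bounded through the trace, as in [16].

Functions on $\mathcal X$ are extended by zero. Fix $\gamma\le1/m$, depending only on $m$, so small that all nonconstant polynomial boundaries used below lie in $\Sigma_\beta$ and are bounded by $1/8$. Let $\mathcal L$ be the set of affine functions $\ell(u)=a+v\cdot u$ with all coefficients in $[-\gamma,\gamma]$, and write $d\ell=da\,dv$.

A *profile* is a bounded Borel function $\psi$, supported in some interval $[-T,T]$, with $\int s^j\psi(s)\,ds=0$ for all integers $0\le j<m/2$. Its Fourier transform satisfies $|\hat\psi(\xi)|^2\lesssim|\xi|^m$ on $\mathbb R$. Put
$$\psi_0=\mathbf I_{[2,3]}-\mathbf I_{[-3,-2]}.$$
This is a profile when $m\le2$. For every $m$ and every $\eta>0$ there is a profile

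$$\psi=\psi_0+\psi_1,\qquad\|\psi_1\|_1\le\eta,\qquad\operatorname{supp}\psi_1\subset[-T,-3].\tag{S1}$$

To see this, take polynomials $\chi_j$ on $[-2,-1]$, extended by zero, with $\int s^i\chi_j=\mathbf I\{i=j\}$ for $0\le i,j\le m$. Let $\mu_j=\int s^j\psi_0$, so that $\mu_0=0$. Then $\psi_1(s)=-\sum_{j=1}^m\mu_j\tau^{-j-1}\chi_j(s/\tau)$ cancels these moments, and $\|\psi_1\|_1=O(1/\tau)$. Take $\tau$ large and $T=2\tau$.

For a fixed profile, a cube $Q\subset U$ and an affine $\ell$, define
$$\Lambda_{Q,\ell}\,g=\frac1{|Q|}\int_Q\int\psi(s)\,g(u,\ell(u)+\epsilon s)\,ds\,du.$$
In this section $V$ denotes a finite-dimensional space of bounded Borel functions on $\mathcal X$.

**Lemma 1.** *For bounded Borel $g$ on $\mathcal X$, integrating over all affine $\ell$,*
$$\int|\Lambda_{Q,\ell}\,g|^2d\ell\lesssim\epsilon^m|Q|^{-2}\|g\|^2_{L^2(Q\times\mathbb R)}.$$

*Proof.* Let $\hat g(u,\xi)$ be the Fourier transform in $t$. The transform of $\Lambda_{Q,\ell}\,g$ in the intercept $a$ is
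$$|Q|^{-1}\hat\psi(-\epsilon\xi)\int_Qe^{2\pi i\xi v\cdot u}\hat g(u,\xi)\,du.$$
By Plancherel's theorem in $a$ and then in $v$, the integral in the lemma equals
$$|Q|^{-2}\int|\hat\psi(-\epsilon\xi)|^2|\xi|^{-m}\int_Q|\hat g(u,\xi)|^2\,du\,d\xi.$$
The bound on $\hat\psi$ completes the proof. $\square$

**Lemma 2.** *Suppose that for at least half of the $\ell\in\mathcal L$, some $g\in V$ has $|\Lambda_{U,\ell}\,g|\ge1$ and $\|g\|_2^2\le E$. Then $\dim V\gtrsim\epsilon^{-m}/E$.*

*Proof.* Let $(e_i)$ be an orthonormal basis of the image of $V$ in $L^2$. For each such $\ell$, the Cauchy–Schwarz inequality gives $\sum_i|\Lambda_{U,\ell}\,e_i|^2\ge1/E$. Integrate over $\ell$ and apply Lemma 1 to each $e_i$. $\square$

The next lemma needs no global bound on the functions. Let $\rho=\sqrt\epsilon$, and fix $k_0>1$ with $\gamma(k_0-1)^2\ge4(T+2)$. Let $Z=k_0\rho\,\mathbb Z^m\cap[\frac14,\frac34]^m$, so that $|Z|\asymp\epsilon^{-m/2}$. Let $Q_z$ be the cube of side $\rho$ centered at $z$, and write $\Lambda_{z,\ell}=\Lambda_{Q_z,\ell}$. For distinct $z,z'\in Z$ and $u\in Q_z$,

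$$\gamma|u-z|^2\le\epsilon,\qquad\gamma|u-z'|^2\ge4(T+2)\epsilon.\tag{S2}$$

Define
$$H_{z,\ell}=\{(u,t):u\in U,\ \epsilon\le t-\ell(u)\le\gamma|u-z|^2-\epsilon\}.$$
Call $(z,\ell)\in Z\times\mathcal L$ *good for $V$* if some $g\in V$ satisfies $\|g\|_{L^\infty(H_{z,\ell})}<3|\Lambda_{z,\ell}\,g|$.

**Lemma 3.** *Fix $\alpha>0$. If a uniformly random pair is good with probability at least $\alpha$, then $\dim V\gtrsim\epsilon^{-m/2}L^{-2}$.*

*Proof.* For each good pair choose $g_{z,\ell}\in V$ with $\Lambda_{z,\ell}\,g_{z,\ell}=1$ and $|g_{z,\ell}|\le3$ almost everywhere on $H_{z,\ell}$. The defining inequality is strict, so we may rescale the first suitable rational combination of a basis. This makes the good set and the choice measurable. For all other pairs, including those with $\ell\notin\mathcal L$, put $g_{z,\ell}=0$.

*Step 1: a random surface.* Let $J=\lceil\log_2(4/\rho)\rceil\asymp L$. Let $\varphi$ be smooth, equal to one on $[-\frac34,\frac34]^m$ and zero outside $[-1,1]^m$. Define
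$$S(u)=A(u)+\frac\gamma2|u|^2+\theta\,u^\top Mu+\frac\theta J\sum_{j=1}^J\ \sum_{y\in2^{-j}\mathbb Z^m}\xi_{j,y}\,4^{-j}\varphi(2^j(u-y)).$$
Here $M$ is symmetric and $A$ is affine. The upper triangular entries of $M$ and the $\xi_{j,y}$ are independent and uniform on $[-1,1]$. At each scale, at most $3^m$ bumps are active at any point. Hence, for a small constant $\theta$, the Hessian of $S$ has all eigenvalues in $[\gamma/2,3\gamma/2]$. Writing $S_z$ for the tangent affine function at $z$, we obtain

$$\tfrac\gamma4|u-z|^2\le S(u)-S_z(u)\le\tfrac{3\gamma}4|u-z|^2.\tag{S3}$$

The coefficients of $S_z-A$ are bounded by a constant $c_0$. Take the coefficients of $A$ to be uniform on $[-c_0-1,c_0+1]$, independently of each other and of everything else. Then the density of $S_z$ equals $(2c_0+2)^{-m-1}$ throughout $\mathcal L$.

*Step 2: two tangents.* Let $z\ne z'$ and $r=\|z-z'\|_\infty$. We claim that

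$$\text{the joint density of }(S_z,S_{z'})\text{ is }\lesssim Jr^{-m-2}.\tag{S4}$$

Choose $j\le J$ with $r/4<2^{-j}\le r/2$, and let $y\in2^{-j}\mathbb Z^m$ be nearest to $z'$. The corresponding bump is constant near $z'$ and vanishes near $z$. Thus $\xi_{j,y}$ enters $S(z')$ with coefficient $\theta4^{-j}/J$, and it does not enter $S_z$ or $\nabla S(z')$.

The vector $w=\nabla S(z')-\nabla S(z)$ equals $2\theta M(z'-z)$ plus terms free of $M$, $A$ and $\xi_{j,y}$. Choose $i$ with $|z_i'-z_i|=r$. With the other free entries of $M$ fixed, the map from its $i$th column to $w$ is triangular after reordering, with determinant $\pm(2\theta r)^m$. So $w$ has density $\lesssim r^{-m}$.

Given all variables except $A$ and $\xi_{j,y}$, the tangent $S_z$ has density $\lesssim1$. Given all variables except $\xi_{j,y}$, the value $S(z')$ has density $\lesssim Jr^{-2}$. Finally, $(w,S_z,S(z'))\mapsto(S_z,S_{z'})$ is a volume-preserving linear map. This proves (S4).

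*Step 3: a nearly diagonal matrix.* Define the $Z\times Z$ matrix
$$G_{zz'}=\Lambda_{z',S_{z'}}\,g_{z,S_z}.$$
Its rank is at most $\dim V$. Its diagonal entries indicate whether $(z,S_z)$ is good, so Step 1 gives $\mathbb E\operatorname{tr}G\gtrsim|Z|$.

Let $z\ne z'$. The functional $\Lambda_{z',S_{z'}}$ only uses points with $u\in Q_{z'}$ and $|t-S_{z'}(u)|\le T\epsilon$. By (S2) and (S3), these points satisfy $|t-S(u)|\le(T+1)\epsilon$, and by the same two displays they lie in $H_{z,S_z}$. We may therefore multiply $g_{z,S_z}$ by the indicator of $H_{z,S_z}$ without changing $G_{zz'}$.

The part of $H_{z,\ell}$ above $Q_{z'}$ has volume $\lesssim\rho^mr^2$. Since $\epsilon^m|Q_{z'}|^{-2}=1$, Lemma 1 and (S4) give
$$\mathbb E\,G_{zz'}^2\lesssim Jr^{-m-2}\int_{\mathcal L}\int\big|\Lambda_{z',\ell'}(g_{z,\ell}\mathbf I_{H_{z,\ell}})\big|^2\,d\ell'\,d\ell\lesssim J(\rho/r)^m.$$
For each $z$, the sum of $(\rho/r)^m$ over $z'\ne z$ is $\lesssim J$. Hence $\mathbb E\|G\|_F^2\lesssim J^2|Z|$.

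Every square matrix satisfies $\operatorname{tr}G\le\sqrt{\operatorname{rank}G}\,\|G\|_F$. Taking expectations gives $|Z|\lesssim(\dim V\cdot J^2|Z|)^{1/2}$, as required. $\square$

## S2 Proof of Theorem 1: Lower Bounds

### S2.1 Part (a)

Place $\asymp\epsilon^{-m/\beta}$ well separated smooth bumps in $U$, with centers $u_i$, heights $\pm\epsilon$, and radius a large multiple of $\epsilon^{1/\beta}$. For every choice of signs their sum $b$ lies in $\Sigma_\beta$. Take $b_1=\dots=b_K=b$. If $\mathcal F$ resolves all these systems, then the sets $\{f>0\}$, $f\in\mathcal F$, shatter the points $(u_i,0)$. The VC dimension of these sets is at most $\dim\mathcal F$.

### S2.2 Part (b)

Let $K\ge3$, and use the profile (S1) with $\eta=1/2$. Draw $z,z'\in Z$ and $\ell\in\mathcal L$ independently and uniformly, and set

$$b_1=\ell-\gamma|u-z'|^2,\qquad b_2=\ell,\qquad b_3=\dots=b_K=\ell+\gamma|u-z|^2.\tag{S5}$$

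We assume only that $\mathcal F$ resolves this system, with some thresholds, with probability at least $1/2$. Consider a resolved system with $z\ne z'$.

Suppose first that $\delta_2-\delta_1\le\delta_3-\delta_2$, and put $g=(f-\delta_2)/(\delta_3-\delta_2)\in\mathcal F$. By (3), $0\le g\le1$ on $H_{z,\ell}$. For $u\in Q_z$, (3) and (S2) show that $g(u,\ell(u)+\epsilon s)$ is

- at least $1$ for $s\in[2,3]$;
- between $-1$ and $0$ for $s\in[-T,-2]$.

Thus $\Lambda_{z,\ell}\,g\ge1-\eta=1/2$, and $(z,\ell)$ is good for $\mathcal F$.

If instead $\delta_2-\delta_1>\delta_3-\delta_2$, apply the same argument to $(\delta_2-f(u,-t))/(\delta_2-\delta_1)$. It shows that $(z',-\ell)$ is good for the reflection of $\mathcal F$ in $t$.

Since $\mathbb P(z=z')\to0$, a uniform pair is good with probability at least $1/5$ for one of these two spaces. Lemma 3 gives the bound.

If $K=2$ and $m\le2$, use the profile $\psi_0$ and the random system $b_1=\ell$, $b_2=\ell+\gamma|u-z|^2$. The function $g=(f-\delta_1)/(\delta_2-\delta_1)$ lies in $[0,1]$ on $H_{z,\ell}$ and has $\Lambda_{z,\ell}\,g\ge1$. Lemma 3 applies again.

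The lower bounds in (c) follow from $D_{\boldsymbol\delta}\ge D^*_K$.

### S2.3 Part (d)

Draw $\ell$ uniformly from $\mathcal L$, and set

$$b_1=-\tfrac12,\qquad b_2=\dots=b_{K-1}=\ell,\qquad b_K=\tfrac12.\tag{S6}$$

Suppose that $\mathcal F$ resolves this system with probability at least $1/2$. A resolving $f$ takes values in $[\delta_1,\delta_K]$ on $|t|\le1/4$. With the profile (S1),
$$\Lambda_{U,\ell}f\ge\delta_{K-1}-\delta_2-\eta\max_k|\delta_k|.$$
Because $K\ge4$, this is a positive constant for small $\eta$. Apply Lemma 2 to $V=\{f\,\mathbf I\{|t|\le1/4\}:f\in\mathcal F\}$, with $E\asymp1$. $\square$

## S3 Proof of Theorem 1: Upper Bounds

Piecewise Taylor polynomials form a space of dimension $\lesssim\epsilon^{-m/\beta}$ that contains, for each $b\in\Sigma_\beta$, a function $\tilde b$ with $\|\tilde b-b\|_\infty\le\epsilon/2$. For $K=1$, take $f=\delta_1+t-\tilde b(u)$.

### S3.1 Exponential Features

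We first approximate a boundary from one side, in the manner of Dudley's approximation of convex bodies [17]. Let $s=\min\{\beta,2\}$. There is a constant $c_1$ such that, for all $b\in\Sigma_\beta$ and $u_0\in U$, some $v$ with $|v|\le c_1$ satisfies
$$b(u_0+w)\le b(u_0)+v\cdot w+c_1|w|^s\qquad(u_0+w\in U).$$
Define $r$ by $c_1(1+m)r^s=\epsilon/2$. Put $\kappa=2c_1r^{s-2}$ and $Z_0=r\mathbb Z^m\cap[-1,2]^m$, so that $N=|Z_0|\lesssim\epsilon^{-m/s}$. For $z\in Z_0$ let $a_z=\max_{u\in U}\{b(u)-\kappa|u-z|^2\}$. We claim that

$$b(u)\le\min_{z\in Z_0}\{a_z+\kappa|u-z|^2\}\le b(u)+\epsilon/2.\tag{S7}$$

The first inequality is immediate. For the second, fix $u_0$ and put $z^*=u_0-v/(2\kappa)$, which is within $1/4$ of $u_0$. Choose $z\in Z_0$ with $|z-z^*|^2\le mr^2/4$. Using $|w|^s\le r^s+r^{s-2}|w|^2$ with $u=u_0+w$,
$$\begin{aligned}\{b(u)-\kappa|u-z|^2\}-\{b(u_0)-\kappa|u_0-z|^2\}&\le c_1r^s+2\kappa\,w\cdot(z-z^*)-\tfrac\kappa2|w|^2\\&\le c_1r^s+2\kappa|z-z^*|^2\le\epsilon/2.\end{aligned}$$
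Maximizing over $u$ proves (S7) at $u_0$.

For $\lambda>0$ define
$$F_{b,\lambda}(u,t)=\sum_{z\in Z_0}e^{-\lambda a_z}\exp\{\lambda(t-\kappa|u-z|^2)\}.$$
This lies in the span of $N$ functions that do not depend on $b$. By (S7), $0<F_{b,\lambda}\le Ne^{2\lambda}$ on $\mathcal X$, and

$$F_{b,\lambda}\le Ne^{-\lambda\epsilon}\ \text{ if }t\le b(u)-\epsilon,\qquad F_{b,\lambda}\ge e^{\lambda\epsilon/2}\ \text{ if }t\ge b(u)+\epsilon.\tag{S8}$$

### S3.2 Parts (a) and (b)

Recursively set $\delta_k=1+N\sum_{j<k}e^{2\lambda_j}$, and choose $\lambda_k$ so that $e^{\lambda_k\epsilon/2}>\delta_k$ and $Ne^{-\lambda_k\epsilon}\le1/K$. Let $f=\sum_kF_{b_k,\lambda_k}$.

If $t\ge b_k(u)+\epsilon$, the $k$th term alone exceeds $\delta_k$. If $t\le b_k(u)-\epsilon$, the terms with $j\ge k$ sum to at most one, because $b_j\ge b_k$. The other terms sum to at most $\delta_k-1$. Hence (3) holds, and $D_K^*\le KN+1$ for every $K$ and $m$. These thresholds depend on $\epsilon$ but not on the system.

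### S3.3 Part (c)

Let $K=3$ and $\eta=\frac14\min\{\delta_2-\delta_1,\delta_3-\delta_2\}$. Choose $\lambda$ with $Ne^{-\lambda\epsilon}<\eta\epsilon/2$ and $e^{\lambda\epsilon/2}>\delta_3-\delta_1$, and put
$$f(u,t)=\delta_2+\eta\,(t-\tilde b_2(u))+F_{b_3,\lambda}(u,t)-F_{-b_1,\lambda}(u,-t).$$
If $t\ge b_2(u)+\epsilon$, the second term outweighs the last, so $f>\delta_2+F_{b_3,\lambda}>\delta_2$. If $t\ge b_3(u)+\epsilon$, the same inequality and (S8) give $f>\delta_3$. If $t\le b_3(u)-\epsilon$, then $f\le\delta_2+3\eta<\delta_3$. The other three conditions in (3) follow by symmetry. The dimension used is $\lesssim\epsilon^{-m/s}$.

For $K=2$, append $b_3=b_2$ and $\delta_3=\delta_2+1$.

### S3.4 Part (d)

We use the theorem of Kashin, Garnaev and Gluskin [18, 19]: for $1\le n\le N$ there is an $n$-dimensional subspace of $\mathbb R^N$ whose $\ell_\infty$ distance from every $v$ is at most $c\|v\|_2\sqrt{\log(eN/n)/n}$, where $c$ is absolute. As in [18], we apply it scale by scale.

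Choose $h_0<\delta_1<h_1<\dots<\delta_K<h_K$ and $\tau>0$ with all $|h_j-\delta_k|\ge2\tau$. Put $w=h_K-h_0$ and
$$g=h_0+\sum_k(h_k-h_{k-1})\,\mathbf I\{t>b_k(u)\}.$$
Let $g_j$ be constant on each dyadic cube of side $2^{-j}$ and equal to $g$ at its center. The boundaries are uniformly Lipschitz. Hence there is $J$ with $2^{-J}\asymp\epsilon$ such that any point with $|t-b_k(u)|\ge\epsilon$ is on the same side of $b_k$ as the center of its level-$J$ cube. Every $f$ with $\|f-g_J\|_\infty\le\tau$ then satisfies (3).

Let $v_j$ list the values of $g_j-g_{j-1}$ on the level-$j$ cubes, for $1\le j\le J$. Each boundary meets $\lesssim2^{jm}$ cubes of level $j-1$. So $\|v_j\|_1\lesssim w2^{jm}$ and $\|v_j\|_\infty\le w$, which give $\|v_j\|_2^2\lesssim w^22^{jm}$.

By the cited theorem, one subspace of dimension $\lesssim(w/\tau)^2(J-j+1)^42^{jm}L$ approximates every such $v_j$ to within $\tau/\{2(J-j+1)^2\}$ in $\ell_\infty$. These errors sum to less than $\tau$. Adding the subspaces and the functions of level zero gives

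$$D_{\boldsymbol\delta}(\epsilon)\lesssim(w/\tau)^2\,\epsilon^{-m}L,\tag{S9}$$

with a constant that depends only on $m$. $\square$

**Remark.** The gap between (b) and (d) also holds for finite matrices, which is the setting of [12]. Take $\beta=2$, and record the groups that the rules of Section S3.2 assign to the centers of a grid of mesh $c\epsilon$, with $c$ small. The distinct patterns form a finite ordinal matrix, obtained by thresholding a matrix of rank $\lesssim\epsilon^{-m/2}$. A rank-$D$ representation with thresholds $1,\dots,K$, extended as a constant on each cell, would $2\epsilon$-resolve every system. For $K\ge4$ this forces $D\gtrsim\epsilon^{-m}$.

## S4 Proof of Proposition 1

The upper bound was proved in Section S3.2. For the lower bound, write $u=(w,y+\frac12)$ with $w\in[0,1]^{m-1}$ and $|y|\le\frac12$. We apply Lemma 3 to functions of $(w,y)$, with $m-1$ in place of $m$, $y$ in place of $t$, and $\epsilon'=\nu\sqrt\epsilon$ in place of $\epsilon$. Here $\nu\ge1$ is a constant chosen below.

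The profile is $\psi=\nu\mathbf I_{[0,1/\nu]}-\chi$, where $\chi$ is the polynomial of degree at most $m$ on $[1,2]$ that cancels the moments of orders $0,\dots,m$. Those moments lie in $[0,1]$, so $\|\chi\|_1\le c_2$ for a constant $c_2\ge1$ independent of $\nu$. Choose $\nu$ with $\gamma\nu^2\ge48c_2$.

Draw $\ell$ uniformly from $\mathcal L$, now in dimension $m-1$, and put $\sigma(u)=y-\ell(w)$. Independently draw a quadratic polynomial $q(u)$ with independent coefficients uniform on $[-\gamma,\gamma]$. Consider the system
$$b_1=q,\qquad b_2=q+\gamma\sigma^2.$$
Let $f\in\mathcal F$ resolve it, normalized so that $\boldsymbol\delta=(0,1)$. For a quadratic $q'$, define
$$\partial_{q'}f(u)=f(u,q'(u)+2\epsilon)-f(u,q'(u)-2\epsilon).$$
Take $q'=q+\kappa\sigma^2$ with $\kappa$ uniform on $[\gamma/3,2\gamma/3]$. Then (3) gives the following.

- If $0\le\sigma\le\sqrt\epsilon$, both boundaries are within $\epsilon$ of $q'$, so $\partial_{q'}f\ge1$.
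- If $\sigma\ge\epsilon'$, both boundaries are at least $3\epsilon$ from $q'$. Both values of $f$ then lie in $[0,1]$, so $|\partial_{q'}f|\le1$.
- If $\sigma\ge\epsilon'$, then $q'(u)$ is uniform on an interval of length at least $\gamma\nu^2\epsilon/3$. The averages of the two values cancel except on end intervals of length $4\epsilon$. Hence $|\mathbb E_\kappa\,\partial_{q'}f(u)|\le12/(\gamma\nu^2)\le1/(4c_2)$.

Fix $z\in Z$. The first fact gives $\Lambda_{z,\ell}\,\partial_{q'}f\ge1-W$, where $W$ is the contribution of $\chi$. The other two give $|W|\le c_2$ and $\mathbb E_\kappa W\le1/4$. Therefore $W\le1/2$ with probability at least $1/(2+4c_2)$. Since $H_{z,\ell}\subset\{\sigma\ge\epsilon'\}$, on this event $(z,\ell)$ is good for the space $\partial_{q'}\mathcal F$.

Now let $z$ be uniform. Given $(z,\ell,\kappa)$, the coefficients of $q'$ have a bounded density supported in a fixed bounded set. By Fubini's theorem, there is one fixed $q'$ such that a constant fraction of the pairs $(z,\ell)$ are good for $\partial_{q'}\mathcal F$. Lemma 3 gives
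$$\dim\mathcal F\ge\dim\partial_{q'}\mathcal F\gtrsim(\epsilon')^{-(m-1)/2}L^{-2}\asymp\epsilon^{-(m-1)/4}L^{-2}.\qquad\square$$

## S5 Proof of Theorem 2

We may take $\delta_k=k$. In Section S3.4 choose $h_k=k+\frac12$ and $\tau=\frac14$. Then (S9) gives the bound $K^2\epsilon^{-m}L$. Using all functions constant on the level-$J$ cubes gives the bound $\epsilon^{-m-1}$.

For the lower bound, Theorem 1(d) covers $K=4$, so let $K\ge5$. For $f$ resolving (S6), put
$$g(u,t)=\{f(u,t)-f(u,t-4\epsilon)\}\,\mathbf I\{|t|\le\tfrac14\}.$$
By (3), $|g|\le K$ everywhere, and $|g|\le1$ unless $-\epsilon<t-\ell(u)<5\epsilon$. Thus $\|g\|_2^2\le1+6K^2\epsilon$. Also $g\ge K-3$ when $2\epsilon\le t-\ell(u)\le3\epsilon$. With the profile (S1) and $\eta=1/2$,
$$\Lambda_{U,\ell}\,g\ge(K-3)-1-\tfrac12\ge K/10.$$
The map $f\mapsto g$ is linear and does not depend on $\ell$. Lemma 2, applied to its image with $E=100(K^{-2}+6\epsilon)$, completes the proof. $\square$

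## S6 Proof of Corollary 1

By (1), a rule that $\epsilon$-resolves the system has excess risk at most $2\epsilon$. For $K=1$, use $f=\delta_1+\eta(t-\tilde b)$ with $\eta$ so small that $|f|\le B$. For $K\ge2$, use Section S3.4 with $h_0=\delta_1-2\tau$, $h_K=\delta_K+2\tau$, and $\tau$ so small that $\max_k|\delta_k|+3\tau\le B$. These give the upper bounds.

For the lower bound, take $p=\mathbf I\{t>\ell(u)\}$, which satisfies (2) with all $b_k=\ell$. Suppose that for every $\ell\in\mathcal L$, some $f\in\mathcal F$ with $|f|\le B$ has excess risk at most $c\epsilon$. By (1), outside a set of volume $O(c\epsilon)$ we have $f>\delta_K$ above $\ell$ and $f\le\delta_1$ below it. With the profile (S1),
$$\Lambda_{U,\ell}f\ge\delta_K-\delta_1-O(cB)-\eta B.$$
This is a positive constant for small $c$ and $\eta$. Lemma 2 gives $\dim\mathcal F\gtrsim\epsilon^{-m}$. This contradicts $\dim\mathcal F\le D$ when $\epsilon$ is a small multiple of $D^{-1/m}$. $\square$

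## S7 Proof of Corollary 2

Draw the system at random as in Section S2.2 for (a), or Section S2.3 for (b), with $\epsilon=\epsilon_n$. On each group, let $p$ equal the midpoint of the corresponding probability interval.

The covariates are independent of the system. Given the covariates, $\hat f$ lies in a fixed feature space of dimension at most $n+1$. Those sections show that a space resolving the random system with probability at least $1/2$ has dimension $\gtrsim\epsilon_n^{-m/2}/\log^2(1/\epsilon_n)$ in case (a), and $\gtrsim\epsilon_n^{-m}$ in case (b). For small $c$, the relevant bound exceeds $n+1$.

The method therefore fails with probability at least $1/2$ on average over the system, and hence for some fixed system. $\square$
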